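# How many directions do higher-order optimality conditions need? A sharp threshold for smooth multiobjective problems with a polyhedral ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f:\mathbb R^n\to\mathbb R^m$ have a Taylor expansion of order $\nu$ at the origin, and let $\mathbb R^m$ be ordered by a pointed polyhedral cone with nonempty interior. We study the growth modulus of order $\nu$, which is positive exactly at strict local Pareto minimizers of that order. If $\nu\le2$ or $m+\nu\le6$, this modulus equals the infimum of the moduli on subspaces of dimension at most six, whatever $n$ is. For every other pair $(m,\nu)$ and every $N$, we construct a polynomial map for which the origin is a strict minimizer of order $\nu$, with one constant, on all $C^2$ submanifolds of dimension at most $N$, but is not even a weakly local Pareto minimizer.

**Keywords** Vector optimization · Higher-order conditions · Strict Pareto minimizer · Quadratic maps · Polyhedral cone

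## 1 Introduction

Optimality conditions of higher order, for one or several objectives, are mainly of two kinds:

1. Conditions built on lower limits of Hadamard type [9, 10, 15, 20]. Rahmo, Stasiak and Studniarski [19] developed them for vector functions ordered by a polyhedral cone. They are available at every order and need no smoothness. However, each limit is taken over all directions near a given one, so its evaluation is again a problem in all $n$ variables.
2. Conditions which examine the objective along curves $\bar x+tv_1+\dots+t^Nv_N$, with $N$ independent of $n$ [2, 4, 14]. For smooth data they are algebraic expressions in finitely many directions. Matching necessary and sufficient conditions of this kind are known at order two [2, 17] and, for one objective, up to order four [1, 6, 11].

Peano's example [12] shows that lines do not suffice at order four, and cusps can escape tests along regular curves [5]. Such examples defeat one family of curves at a time. They leave open whether a larger family would succeed.

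In this paper we determine, for smooth problems, exactly when the first kind of condition can be replaced by the second. The answer depends only on the dimension $m$ of the objective space, and not on the polyhedral cone:

| $m$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| highest order testable with boundedly many directions | 5 | 4 | 3 | 2 |

Up to these orders, subspaces of dimension six determine the growth modulus (Theorem 1), and so do polynomial curves of degree bounded independently of $n$ (Corollary 1). The substantial cases are order four with two objectives and order three with three objectives. Beyond these orders, no test on subspaces, or even on $C^2$ submanifolds, of bounded dimension can distinguish a strict minimizer from a nonminimizer (Theorem 2).

The results concern functions of finitely many variables having a Taylor expansion at the point. The classification is for unconstrained problems; Corollary 2 extends its positive half to regular inequality constraints. Our sufficient condition requires one growth constant for all the subspaces, and we do not claim that six is the least possible dimension.

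Sections 2–4 contain auxiliary results on cubic forms, quadratic maps and descents of order four. Section 5 states the optimization problem. The positive and negative halves of the classification are proved in Sects. 6 and 7.

## 2 Sequences and cubic forms

All spaces are Euclidean. We pass to subsequences freely and often omit the index of a sequence. A homogeneous polynomial map and its symmetric multilinear map share a letter, so that $q(x)=q(x,x)$ and $c'(z)w=3c(z,z,w)$.

**Proposition 1** *Let $(z_k)$ be a sequence and $T_1,\dots,T_r$ linear maps. Along a subsequence, there are points $z_k'$ in one subspace of dimension at most $r$ such that $T_jz_k'=T_jz_k+o(\|T_jz_k\|)$ for all $j$.*

*Proof* Take a limit direction $v_1$ of $(z_k)$, project onto $v_1^\perp$, and repeat until the remainder is zero. This familiar procedure gives $z_k=\sum_i\varepsilon_{ik}v_i$ with $\varepsilon_{ik}>0$ and $\varepsilon_{i+1,k}/\varepsilon_{ik}\to0$. For each $j$, mark the first term with $T_jv_i\ne0$, if there is one. Let $z_k'$ be the sum of the marked terms. □

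**Proposition 2** (a) *A cubic form which vanishes at all zeros of an indefinite quadratic form $r$ equals $lr$ for some linear form $l$.*

(b) *If linearly independent cubic forms satisfy $c_1c_2\le0$ everywhere, then $c_1=lR_1$ and $c_2=-lR_2$, where $l$ is linear and $R_1,R_2$ are positive semidefinite quadratic forms.*

*Proof* (a) The form $r$ is irreducible or is a product of two nonproportional linear forms. An irreducible real polynomial which changes sign divides every polynomial vanishing on its zeros [3, Theorem 4.5.1].

(b) Write $c_1=lR_1$, $c_2=-lR_2$ with coprime forms $R_1,R_2$. Then $R_1R_2\ge0$, so $R_1+R_2$ vanishes only at common zeros of $R_1,R_2$. These form an algebraic set of codimension at least two, whose complement is connected. Hence, after a change of sign of $l$, both $R_1$ and $R_2$ are nonnegative. Their degree is even, and it is not zero by independence. □

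## 3 Quadratic maps near a zero

We use three classical facts.

- The image of a homogeneous quadratic map into $\mathbb R^2$ is convex (Dines [7]).
- For a fixed matrix $B$, the distance from $x$ to a nonempty set $\{x':Bx'\le b\}$ is at most a constant times $\|(Bx-b)_+\|$ (Hoffman [13]).
- A nonempty polyhedron is the sum of a polytope and its recession cone.

**Proposition 3** *Let $l\ne0$ be a linear form and $r,H$ quadratic forms. Suppose that $u_k\to0$, $H(u_k)<0$ and $l(u_k)+r(u_k)=O(|H(u_k)|)$. Then some subspace of dimension at most three, not contained in $\ker l$, contains a sequence $u_k'\to0$ with $H(u_k')<0$ and $l(u_k')+r(u_k')=0$.*

*Proof* Fix $e$ with $l(e)=1$. If $H(y)<0$ for some $y\in\ker l$, the implicit function theorem gives solutions $sy+O(s^2)e$.

So let $H\ge0$ on $\ker l$, and let $K$ be its zero set there. Write $u=ae+z+w$ with $z\in K$ and $w\in\ker l\cap K^\perp$. Then
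$$H(u)=H(w)+2aH(e,z+w)+a^2H(e).\tag{1}$$
Along $(u_k)$ this gives $a\ne0$, $\|w\|^2=o(a)$ and $H(u)=o(a)$. Consequently,
$$r(z)+2r(z,w)=-a+o(a).\tag{2}$$

Suppose that $H(e,\cdot)$ vanishes on $K$. Then $w=O(a)$ by (1), so (2) yields $z_0\in K$ with $r(z_0)\ne0$. Put $y_s=z_0+su_1$. Since $H(z_0,\cdot)=0$, we have $H(y_s)=s^2H(u_1)$.

Otherwise, (2) allows us to choose $z_0\in K$ and $w_0\in\ker l$ with $H(e,z_0)\ne0$ and $r(z_0,w_0)\ne0$. Take $\kappa$ with $H(w_0)+2\kappa H(e,z_0)<0$, and put $y_s=z_0+sw_0+\kappa s^2e$. Here $l(y_s)=\kappa s^2$, while $|r(y_s)|$ is at least a positive multiple of $s$.

In both cases, as $s\to0^+$, we have $H(y_s)<0$ and $0\ne l(y_s)/r(y_s)\to0$. The points $-\bigl(l(y_s)/r(y_s)\bigr)y_s$ have the required properties. □

**Proposition 4** *Let $G:Y\to V$ be a homogeneous quadratic map with $G(v)=0$, and let $C\subset V$ be a closed convex cone with nonempty interior. Assume that $\dim V\le2$, or that $\dim V=3$ and $G(Y)\cap(-\operatorname{int}C)=\emptyset$. Suppose that*
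$$y_k\to v,\qquad t_k\to0^+,\qquad G(y_k)/t_k\in\pi_k-C,\qquad\pi_k\to\pi_0 .$$
*Then, for each $\pi\in\pi_0+\operatorname{int}C$, there are $t_k'\to0^+$ and points $y_k'\to v$ in a subspace of dimension at most four such that $G(y_k')/t_k'\in\pi-\operatorname{int}C$.*

*Proof* If $\pi_0\in C$, take $y_k'=v$. Otherwise move $\pi$ towards $\pi_0$ so that $\pi\notin C$. The set
$$\Omega:=\bigcup_{t>0}t(\pi-\operatorname{int}C)$$
is an open convex cone not containing $0$. It contains $\pi_0-C$, $-\operatorname{int}C$, and $G(y_k)$ for large $k$. It suffices to find $y_k'\to v$ in a subspace of dimension at most four with $G(y_k')\in\Omega$. The corresponding $t_k'$ then tend to zero, because $0\notin\pi-C$.

Put $u_k=y_k-v$ and $L=2G(v,\cdot)$, so that $G(v+u)=Lu+G(u)$. If $L=0$, use the points $v+su_k$ with $k$ fixed and $s\to0^+$. If $Lu\in\Omega$ for some $u$, use $v+su$. We may thus assume that $\operatorname{Im}L$ misses $\Omega$ and $1\le\operatorname{rank}L<\dim V$.

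If $\operatorname{rank}L=2$, then $\pi_0$ and $-\operatorname{int}C$ lie strictly on the same side of the plane $\operatorname{Im}L$. Hence $\pi_0+Lu\in-\operatorname{int}C$ for some $u$. For large $k$,
$$G(y_k+t_ku)/t_k=G(y_k)/t_k+Lu+o(1)\in-\operatorname{int}C,$$
contrary to the assumption. Therefore $Lu=l(u)\alpha$, with $l\ne0$ and $\alpha\ne0$.

Suppose that $\alpha\in\operatorname{cl}\Omega$; the case $-\alpha\in\operatorname{cl}\Omega$ is symmetric. Choose $u$ with $l(u)\ne0$ and $G(v+u)\in\Omega$. For small $s$ of the same sign as $l(u)$,
$$G(v+su)=s^2\bigl[G(v+u)+(s^{-1}-1)l(u)\alpha\bigr]\in\Omega,$$
as required.

It remains to consider $\pm\alpha\notin\operatorname{cl}\Omega$. Write $V=\mathbb R\alpha\oplus V'$ and
$$G(v+u)=\bigl(l(u)+r(u)\bigr)\alpha+h(u),$$
where $r$ and $h:Y\to V'$ are homogeneous quadratic. Since $G(y_k)\in\Omega$, we have $l(u_k)+r(u_k)=O(\|h(u_k)\|)$. Let $\Omega'$ and $\Omega''$ be the projections of $\Omega$ and $-\operatorname{int}C$ onto $V'$. They are open convex cones, and $0\notin\Omega'\supset\Omega''$.

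We claim that there are a linear form $\mu$, a closed cone $S\subset\Omega'\cup\{0\}$ and $\varepsilon>0$ such that
$$\mu h(u_k)\le-\varepsilon\|h(u_k)\|,\qquad\text{and}\qquad h(u)\in S\ \text{ whenever }\mu h(u)<0.\tag{3}$$
This is clear if $\dim V'=1$, so let $\dim V'=2$. Since $G(u+sv)=G(u)+s\,l(u)\alpha$, the assumption gives $h(u)\notin\Omega''$ when $l(u)\ne0$. By density this holds for all $u$.

Let $h(u_k)/\|h(u_k)\|\to\eta$. We check that $\eta\in\Omega'$. If $G(y_k)/t_k$ is bounded, its limit lies in $\pi_0-C\subset\Omega$, which suffices. Otherwise $G(y_k)/\|G(y_k)\|$ has a limit in $-C$, so $\eta\in\operatorname{cl}\Omega''$. If $\eta\notin\Omega'$, the planar sectors $\Omega''\subset\Omega'$ share the boundary ray through $\eta$ and coincide near $\eta$. This would give $h(u_k)\in\Omega''$, which is impossible.

Take $\omega\in\Omega''$, and take $\delta>0$ with $\eta_1:=\eta-\delta\omega\in\Omega'$. The vectors $\eta_1,\omega$ are independent, since $\eta\in\Omega'\setminus\Omega''$. Let $S$ be the cone they generate, and define $\mu\eta_1=0$, $\mu\omega=-1$. By Dines' theorem, $h(Y)\cap\{\mu<0\}$ is convex. It misses the ray through $\omega$, and it meets $\operatorname{int}S$ because $\eta\in\operatorname{int}S$. So it lies in $S$, and (3) follows.

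Apply Proposition 3 with $H=\mu h$. For the resulting sequence, $h(u_k')/\|h(u_k')\|\to\eta'\in\Omega'$. Choose $\sigma$ with $\sigma\alpha+\eta'\in\Omega$, and choose $e$ in the subspace of Proposition 3 with $l(e)=1$. The points $y_k'=v+u_k'+\sigma\|h(u_k')\|e$ satisfy
$$G(y_k')/\|h(u_k')\|\to\sigma\alpha+\eta'\in\Omega.\qquad\square$$

## 4 Descents of order four

In this section, functions are $C^\infty$ near $0$ and vanish at $0$. We write $q_h,c_h,d_h$ for the Taylor terms of $h$ of degrees two, three and four. Along a given sequence, $t$ denotes $\|x\|$.

**Definition 1** A *descent* of a scalar or vector function $h$ is a sequence $0\ne x_k\to0$ with $\limsup h(x_k)/\|x_k\|^4<0$ in every component.

Suppose that $h'(0)=0$, and let $K=\ker q_h$. If $x=z+w$, with $z\in K$ and $w$ in a fixed complement, then
$$h(x)=q_h(w)+c_h(z)+O(t^2\|w\|+t^4).\tag{4}$$
Moreover, uniformly for bounded $y,\zeta\in K$ and bounded $\omega$,
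$$h(ty+t^{3/2}\zeta+t^2\omega)=t^3c_h(y)+t^{7/2}c_h'(y)\zeta+t^4\Phi_h(y,\zeta,\omega)+o(t^4),\tag{5}$$
where
$$\Phi_h(y,\zeta,\omega):=q_h(\omega)+c_h'(y)\omega+3c_h(y,\zeta,\zeta)+d_h(y).$$

The next statement is the usual parabolic test (cf. [6, 11]), adapted to a half-space.

**Proposition 5** *Let $h$ be scalar with $h'(0)=0$, and let $l$ be a linear form, possibly zero. If $h$ has a descent in $\{l\le0\}$, then it has one on a curve $tv+t^2\omega$, $t>0$, contained in $\{l\le0\}$.*

*Proof* A half-line suffices unless $q_h\ge0$ everywhere and $c_h\ge0$ on $K\cap\{l\le0\}$. Choose a complement of $K$, inside $\ker l$ if $l|_K\ne0$. Then $l(x)\le0$ implies $l(z)\le0$ and $l(w)\le0$. Along the descent, (4) gives $w=O(t^2)$ and $0\le c_h(z)=O(t^4)$. Let $z/t\to v$ and $w/t^2\to\omega$. Then $c_h(v)=0$ and $\Phi_h(v,0,\omega)<0$, and (5) applies. □

**Proposition 6** *If $f=(f_1,f_2)$ has a descent, then it has one in a subspace of dimension at most six.*

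*Proof* Put $g=f_1-f_2$. We shall repeatedly use the following *crossing argument*. Let $h$ be a convex combination of $f_1,f_2$. Suppose that, for arbitrarily small $t$, a fixed subspace contains a segment of points of norm $O(t)$ on which $h\le-\varepsilon t^4$ and $g$ changes sign. At a zero of $g$ we have $f_1=f_2=h$, so this subspace contains a descent.

*Case 1: $f'(0)\ne0$.* Say $f_1'(0)e=1$. Write $x=ye+z$ with $z\in\ker f_1'(0)$, and take $(f_1(x),z)$ as new coordinates. This preserves descents and subspaces containing $e$, so we may assume that $f_1=y$. A line suffices unless $f_2'(0)=-\kappa f_1'(0)$ with $\kappa\ge0$.

If $\kappa>0$, then $f_2(0,z)\le f_2(y,z)$ for $y<0$ near the origin. So $f_2(0,\cdot)$ has a descent, and we apply Proposition 5 to it. If $\kappa=0$, we apply Proposition 5 to $f_2$ on $\{y\le0\}$. In either case, subtracting $\varepsilon\|x\|^4e$ from the resulting points, with $\varepsilon>0$ small, gives a descent of $f$ in dimension at most three.

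From now on $f'(0)=0$. If both components of $q_f$ are negative at some point, a line suffices. Otherwise, Dines' theorem and separation show that
$$\Lambda:=\{\lambda\ge0:\ \lambda_1+\lambda_2=1,\ \lambda^Tq_f\ge0\}$$
is nonempty; this is Yuan's lemma [21]. Thus $\Lambda$ is a point or a segment.

*Case 2: $\Lambda=\{\lambda\}$.* Put $h=\lambda^Tf$, $K=\ker q_h$ and $r=q_g|_K$. Note that
$$f_1=h+\lambda_2g,\qquad f_2=h-\lambda_1g.\tag{6}$$
Write the descent as $x=z+w$ with $z\in K$, $w\perp K$. By (4), $w=O(t^{3/2})$ and $h=O(t^3)$. Let $z/t\to v$. Then (6) gives $\lambda_2r(v)\le0\le\lambda_1r(v)$.

If $c_h|_K=0$, then (4) allows us to assume that $w/t^2\to\omega$. In that situation (5) gives
$$h(tv'+t^2\omega)\le-\varepsilon t^4\quad\text{for all }v'\in K\text{ near }v\text{ and small }t>0.\tag{7}$$
After exchanging the objectives if necessary, $\lambda_2>0$ and one of the following holds.

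(a) *$\lambda_1=0$ and $r$ takes a negative value.* If $c_h|_K\ne0$, there is $y\in K$ with $r(y)<0$ and $c_h(y)<0$, and $ty$ is a descent. If $c_h|_K=0$, use (7) with $r(v')<0$. Such points $v'$ exist arbitrarily near $v$, since $r(v)\le0$.

(b) *$\lambda_1>0$ and $r$ is indefinite.* Then $r$ takes both signs near each of its zeros. If $c_h(y)<0$ at a zero $y$ of $r$, apply the crossing argument to $ty'$, with $y'\in K$ on a short segment near $y$.

Otherwise $c_h$, being odd, vanishes at all zeros of $r$. By Proposition 2(a), $c_h|_K=lr$; extend $l$ linearly to the whole space. Multiply $f_1$ by $1-l/\lambda_1$ and $f_2$ by $1+l/\lambda_2$. This preserves descents and quadratic terms, and replaces $h$ by $h-lg$. So we may assume that $c_h|_K=0$. Since $r(v)=0$, the crossing argument applies to (7).

(c) *$r\ge0$.* Let $K_0\subset K$ be the kernel of $r$. The bilinear form $q_g$ vanishes on $K_0\times K$, but not on $K_0\times K^\perp$. Otherwise $K_0$ would lie in the kernels of both $q_h$ and $q_g$. On $K_0^\perp$, the form $q_g$ is positive at every nonzero zero of $q_h$. Hence $q_h+\varepsilon q_g\ge0$ for small $\varepsilon>0$, which would give a second point of $\Lambda$.

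For $X=(y,\zeta,\omega)\in K_0\times K\times K^\perp$, put $x(t,X)=ty+t^{3/2}\zeta+t^2\omega$. Locally uniformly in $X$,
$$g(x(t,X))/t^3\to\Gamma(X):=r(\zeta)+2q_g(y,\omega)+c_g(y).$$

Suppose that $c_h'(y)|_K\ne0$ for some $y\in K_0$. We can choose this $y$ so that also $q_g(y,\cdot)\ne0$ and $c_h(y)\le0$. Fix $\zeta\in K$ with $c_h'(y)\zeta<0$. By (5), $h(x(t,X))\le-\varepsilon t^{7/2}$ for bounded $\omega$. Also, $\Gamma$ changes sign as $\omega$ runs along a suitable line through $0$. The crossing argument applies.

Suppose instead that $c_h'(y)|_K=0$ for all $y\in K_0$. Split the component $z$ of the descent as $z_0+z_1$, with $z_0\in K_0$ and $z_1\perp K_0$. Then $c_h(z)=O(t\|z_1\|^2)$. By (6), $g\le O(t^3)$, so $\|z_1\|^2=O(t\|w\|+t^3)$. Now (4) gives $w=O(t^2)$, and hence $z_1=O(t^{3/2})$.

Let $(z_0/t,z_1/t^{3/2},w/t^2)\to X_0$. By (5) and (6),
$$\Phi_h(X_0)<0,\qquad\Gamma(X_0)\le0\le\lambda_1\Gamma(X_0).$$
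If $\Gamma(X_0)<0$, then $\lambda_1=0$ and $x(t,X_0)$ is a descent. Let $\Gamma(X_0)=0$. The Hessian of $\Gamma$ is indefinite, because its $\omega\omega$ block is zero and its $y\omega$ block is not. So $\Gamma$ takes both signs near $X_0$. The crossing argument, applied between two such points, gives a descent in dimension at most six.

*Case 3: $\Lambda$ is a segment.* Let $h_1,h_2$ be the combinations of $f_1,f_2$ given by its end points. Denote their quadratic terms by $P_1,P_2$ and their cubic terms by $c_1,c_2$. The function $g$ is a nonzero multiple of $h_1-h_2$. Put
$$K=\ker P_1\cap\ker P_2,\qquad Z=\ker P_1\cap K^\perp .$$

Suppose that $c_1(y)<0$ and $c_2(y)<0$ for some $y\in K$. Then $q_f(w)+c_f(y)<0$ for some $w$. Indeed, otherwise Dines' theorem and separation would give $\lambda\in\Lambda$ with $\lambda^Tc_f(y)\ge0$. So $ty+t^{3/2}w$ is a descent.

By oddness we may therefore assume that $c_1c_2\le0$ on $K$. By Proposition 2(b), on $K$ these cubics are either *dependent* or *factored* as $c_1=lR_1$, $c_2=-lR_2$.

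Write the descent as $x=z+\zeta+w$, with $z\in K$, $\zeta\in Z$ and $w\perp\ker P_1$. By symmetry, assume that $c_1(z)\ge0$ and $\rho:=-c_2(z)\ge0$. Applying (4) to $h_1+h_2$ gives
$$\|\zeta\|^2+\|w\|^2+c_1(z)=O(\rho+t^4).\tag{8}$$
Let $z/t\to v$.

In the factored case, let $\bar z$ be the component of $z$ orthogonal to $\ker R_1$. Apply Proposition 1 to the identity, $l$, the map $z\mapsto\bar z$, and a square root of the matrix of $R_2$. We obtain points $z'\in K$ in a subspace of dimension at most four with
$$z'=z+o(t),\qquad\bar z'=\bar z+o(\|\bar z\|),\qquad c_j(z')=(1+o(1))c_j(z).\tag{9}$$

(a) *$\rho=O(t^4)$.* By (8), we may assume that $(\zeta+w)/t^2\to\omega$ and $c_f(z)/t^4\to\sigma$. Then $c_f(v)=0$ and $\sigma+\Phi_f(v,0,\omega)<0$. In the factored case, $z'+t^2\omega$ is a descent. If $\sigma=0$, then $tv+t^2\omega$ is a descent.

In the remaining case, $c_f=c_0\sigma$ on $K$ for a scalar cubic $c_0$ which is positive at points arbitrarily near $v$. Fix such a point $y$ close to $v$, and let $v'$ be the zero of $c_0$ on $[v,y]$ nearest to $y$. Let $y'\to v'$ in $(v',y]$ and put $\tau=c_0(y')>0$. By (5),
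$$f(\tau y'+\tau^2\omega)/\tau^4\to\sigma+\Phi_f(v',0,\omega)<0 .$$

(b) *$\rho/t^4\to\infty$.* By (8), $\zeta=O(\sqrt\rho)=O(t^{3/2})$. Applying (4) to $h_1$ gives
$$\|w\|^2+c_1(z)=O(|c_1'(z)\zeta|+t^4)=o(\rho).\tag{10}$$
Let $\zeta/\sqrt\rho\to\xi$. Then $h_1/\rho\to0$ and $h_2/\rho\to P_2(\xi)-1\le0$.

By (10), in the dependent case $c_1|_K=0$, and we put $K_1=K$. In the factored case we put $K_1=\ker R_1$. There $R_1(z)=o(R_2(z))$, so $R_2|_{K_1}\ne0$.

Suppose first that $c_1'(y)|_Z\ne0$ for some $y\in K_1$. In the dependent case, choose this $y$ with $c_2(y)<0$, and put $z(t)=ty$. In the factored case, choose it with $R_2(y)>0$ and $l(y)\ge0$, and put $z(t)=ty+t^{3/2}e$, where $e\in K$ and $l(e)=1$. In both cases,
$$c_1(z(t))=O(t^4),\qquad\rho(t):=-c_2(z(t))\ge\varepsilon t^{7/2}.$$
Take $\xi_0\in Z$ with $c_1'(y)\xi_0<0$ and $P_2(\xi_0)=1$. At the points $z(t)+\theta\sqrt{\rho(t)}\,\xi_0$, $\theta\in[\frac12,2]$, we have
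$$h_1=t^2\sqrt{\rho(t)}\,\bigl(\theta c_1'(y)\xi_0+o(1)\bigr),\qquad h_2=\rho(t)\bigl(\theta^2-1+o(1)\bigr).$$
The crossing argument applies, with $h=h_1$.

Suppose finally that $c_1'(y)|_Z=0$ for all $y\in K_1$. In the dependent case, (10) gives $w=O(t^2)$; let $w/t^2\to\omega$. Then $\Phi_{h_1}(v,\sqrt{-c_2(v)}\,\xi,\omega)<0$. Fix $y\in K$ close to $v$ with $c_2(y)<0$, and put $z'=ty$ and $\rho'=-c_2(z')$.

In the factored case,
$$c_1'(z)\zeta=3c_1(2z-\bar z,\bar z,\zeta),\qquad t\|\bar z\|\sqrt\rho=O\bigl(t^2\sqrt{c_1(z)}\bigr),\tag{11}$$
because $R_1(z)\rho=c_1(z)R_2(z)$. So (10) gives $c_1(z)=O(t^4)$ and $w=O(t^2)$, and then $t\|\bar z\|\sqrt\rho=O(t^4)$. Let $w/t^2\to\omega$, take $z'$ from (9), and put $\rho'=\rho$.

In both cases consider the points $x_\theta=z'+\theta\sqrt{\rho'}\,\xi+t^2\omega$. They lie in a subspace of dimension at most six. For $\theta$ in a small fixed interval around $1$ and small $t$,
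$$h_1(x_\theta)\le-\varepsilon t^4,\qquad h_1(x_\theta)=O(t^4),\qquad h_2(x_\theta)/\rho'\to\theta^2P_2(\xi)-1 .$$
In the dependent case the bounds on $h_1$ follow from (5). In the factored case, (5), (9) and (11) give $h_1(x_\theta)=h_1(x)+O(|\theta-1|t^4)+o(t^4)$.

If $P_2(\xi)=1$, the crossing argument applies. If $P_2(\xi)<1$, then along the original descent $f/\rho$ has a nonzero nonpositive limit, while $h_1/\rho\to0$. Hence $h_1$ is one of $f_1,f_2$. At $\theta=1$ we have $h_2<h_1$, so the other objective is smaller than $h_1$, and these points form a descent. □

## 5 Multiobjective optimization

We adopt the ordering of [19]. Let $A$ be a $p\times m$ matrix of rank $m$ with nonzero rows $a_i^T$, and assume that $Q=\{y:Ay\ge0\}$ has nonempty interior. We minimize $f:\mathbb R^n\to\mathbb R^m$ with respect to $Q$, near a point which we take to be $0$. We assume that $f(0)=0$ and
$$f(x)=P(x)+o(\|x\|^\nu)\tag{12}$$
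for a polynomial map $P$ of degree at most $\nu$ with $P(0)=0$. No other regularity is needed.

**Definition 2** [16, 19] The origin is a *weakly local Pareto minimizer* if $f(x)\notin-\operatorname{int}Q$ near $0$. It is a *strict local Pareto minimizer of order $\nu$* if $\operatorname{dist}(f(x),-Q)\ge\alpha\|x\|^\nu$ near $0$, for some $\alpha>0$.

**Definition 3** The *growth modulus of order $\nu$* on a set $M$ is
$$\gamma_\nu(f;M):=\liminf_{M\setminus\{0\}\ni x\to0}\ \frac{\max_ia_i^Tf(x)}{\|x\|^\nu},$$
with value $+\infty$ if $0$ is not a limit point of $M$. We write $\gamma_\nu(f)$ when $M=\mathbb R^n$.

A weakly local Pareto minimizer satisfies $\gamma_\nu(f)\ge0$. By Hoffman's bound, the origin is a strict local Pareto minimizer of order $\nu$ if and only if $\gamma_\nu(f)>0$.

For $\beta\in\mathbb R^p$, we call $0\ne x_k\to0$ a *$\beta$-sequence* if
$$\limsup_{k\to\infty}Af(x_k)/\|x_k\|^\nu<\beta .$$
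The upper limit and the inequality are understood componentwise, as in [19].

## 6 Optimality conditions in dimension six

**Theorem 1** *Let $f$ satisfy (12), and suppose that $\nu\le2$ or $m+\nu\le6$. If a $\beta$-sequence exists, then one exists in a subspace of dimension at most six. Consequently,*
$$\gamma_\nu(f)=\inf\{\gamma_\nu(f;E):\ E\text{ is a subspace},\ \dim E\le6\}.\tag{13}$$
*In particular, the origin is a strict local Pareto minimizer of order $\nu$ if and only if this infimum is positive.*

*Proof* Formula (13) follows from the first assertion by taking all components of $\beta$ equal. We may replace $f$ by $P$. Put $F=Af$, and denote its linear, quadratic and cubic terms by $\ell,q,c$. A subscript which is an index set selects those components. Let $(x_k)$ be a $\beta$-sequence, with $t_k=\|x_k\|$ and $x_k/t_k\to v$.

*Orders one and two.* For $\nu=1$, use the half-line $tv$. For $\nu=2$ we have $\ell v\le0$. Let $I=\{i:\ell_iv=0\}$. For one large $k$, the vector $w=x_k/t_k^2$ satisfies $\ell_Iw+q_I(v)<\beta_I$. The classical parabola $tv+t^2w$ then gives a $\beta$-sequence.

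*Order three, $m\le3$.* If $f'(0)$ is onto, a line suffices, so assume that $\operatorname{rank}\ell\le2$. We have $\ell v\le0$, and we may suppose that $F_i(x_k)/t_k^2\to\sigma_i\in[-\infty,0]$. Put
$$I=\{i:\sigma_i>-\infty\},\quad J=\{i:\sigma_i=0\},\quad H=\{i\notin I:\ell_iv=0\},\quad Y=\ker\ell_I .$$
Since $\ell_Ix_k=O(t_k^2)$, we can write $x_k=t_ky_k+t_k^2w_k$, where $y_k\to v$ in $Y$ and $w_k\to w$ in $Y^\perp$. As $(t,y,w')\to(0^+,v,w)$,
$$t^{-2}F(ty+t^2w')=t^{-1}\ell y+\ell w'+q(y)+t(\kappa+o(1)),\tag{14}$$
where $\kappa=2q(v,w)+c(v)$. In particular, $\ell_Jw+q_J(v)=0$ and $\ell_iy_k/t_k\to-\infty$ for $i\in H$.

Define
$$V=(\operatorname{Im}A_J/\operatorname{Im}\ell_J)\times\ell_H(Y),\qquad G(y)=\bigl([q_J(y)],\ \langle v,y\rangle\ell_Hy\bigr),\quad y\in Y,$$
where brackets denote classes in the quotient. Then $G(v)=0$. Let $C$ consist of the pairs $([\xi],\eta)$ with $\xi\in\operatorname{Im}A_J$, $\eta\in\ell_H(Y)$ and $\xi,\eta\ge0$. Both subspaces contain strictly positive vectors. So $\operatorname{int}C$ is nonempty and consists of the pairs with $\xi,\eta>0$.

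We verify the dimension hypothesis of Proposition 4. Since $f'(0)Y\subset\ker A_I\subset\ker A_J$,
$$\dim V\le\operatorname{rank}A_J-\operatorname{rank}\ell_J+\dim f'(0)Y\le3 .$$
Suppose that $\dim V=3$. Then $\ell_J=0$, $f'(0)Y=\ker A_I=\ker A_J$, and $A_H$ is injective on this space. From $\ell_Hv=0$ we get $f'(0)v=0$, so every index lies in $I\cup H$. From $q_J(v)=0$ and $\ker A_I=\ker A_J$ we get $\ell_I=0$ and $q_I(v)=0$, so $I=J$. If $G(y)\in-\operatorname{int}C$, then $q_J(y)<0$ and, after a change of sign of $y$, $\ell_Hy<0$. The half-line $ty$ then gives a $\beta$-sequence. Hence we may assume that $G(Y)$ misses $-\operatorname{int}C$.

Choose $\beta'<\beta''<\beta$ such that $(x_k)$ is a $\beta'$-sequence, and choose $R>1+\max_i|\ell_iw+q_i(v)|$. By (14), for large $k$ the point $G(y_k)/t_k$ lies in the polyhedron
$$\Pi=\{([\xi],\eta):\ \xi\in\operatorname{Im}A_J,\ \xi\le\beta'_J-\kappa_J,\ \eta\in\ell_H(Y),\ \eta_i\le-R\ \ (i\in H)\}.$$
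Its recession cone is $-C$. Hence $G(y_k)/t_k\in\pi_k-C$ with $\pi_k\to\pi_0\in\Pi$.

Apply Proposition 4 with $\pi$ close to $\pi_0$. We obtain $t_k'\to0^+$ and $y_k'\to v$, in a subspace of $Y$ of dimension at most four, such that $\limsup\ell_iy_k'/t_k'\le1-R$ for $i\in H$, and such that the system
$$\ell_Jw'+q_J(y_k')\le t_k'(\beta''_J-\kappa_J),\qquad w'\in Y^\perp,$$
is solvable. The vector $w$ violates this system by $o(1)$, so Hoffman's bound provides solutions $w_k'\to w$.

Put $x_k'=t_k'y_k'+(t_k')^2w_k'$, so that $\|x_k'\|/t_k'\to1$. By (14), $\limsup F_i(x_k')/(t_k')^3\le\beta_i''$ for $i\in J$. For every other index, $\limsup F_i(x_k')/(t_k')^2<0$. Thus $(x_k')$ is a $\beta$-sequence, in dimension at most $4+\dim Y^\perp\le6$.

*Order four, $m\le2$.* For some $\beta'<\beta$, the points $f(x_k)/t_k^\nu$ lie in the polyhedron $\{\xi:A\xi\le\beta'\}$, whose recession cone is $-Q$. So they lie in $b_k-Q$, where $b_k\to b_0$ and $Ab_0\le\beta'$. Choose $b\in b_0+\operatorname{int}Q$ with $Ab<\beta$.

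Since $m\le2$, we can take coordinates in which $Q=\mathbb R^m_+$. Then $\limsup f(x_k)/t_k^\nu<b$, and every sequence with this property is a $\beta$-sequence. For $\nu=4$, apply Proposition 6 to $f(x)-\|x\|^4b$, repeating the objective if $m=1$.

*Order five, $m=1$.* Make the same reduction to a number $b$. If $f$ has a descent in the sense of Definition 1, a line or Proposition 5 suffices. Otherwise $f'(0)=0$, $q_f\ge0$, $c_f$ vanishes on $K=\ker q_f$, and $\Phi_f(y,0,\omega)\ge0$ for all $y\in K$ and all $\omega$.

By (4), $x_k=t_ky_k+t_k^2\omega_k$, with $y_k\to v$ in $K$ and $\omega_k\to\omega_0$. For $y\in K$,
$$f(ty+t^2\omega)=t^4\Phi_f(y,0,\omega)+t^5\Psi(y,\omega)+O(t^6),$$
where $\Psi$ is a polynomial. Hence $\Phi_f(v,0,\omega_0)=0$ and $\Psi(v,\omega_0)<b$. The curve $tv+t^2\omega_0$ gives a $\beta$-sequence. □

**Corollary 1** *Under the assumptions of Theorem 1, there is an integer $N_0$, depending only on $p$, such that*
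$$\gamma_\nu(f)=\inf_{x(\cdot)}\ \lim_{t\to0^+}\frac{\max_ia_i^Tf(x(t))}{\|x(t)\|^\nu},$$
*where $x(t)=tv_1+\dots+t^{N_0}v_{N_0}$ ranges over nonzero polynomial curves.*

*Proof* By (12), each limit exists in $[-\infty,\infty]$ and depends only on $P$. Let $b>\gamma_\nu(f)$. By Theorem 1, on some subspace of dimension at most six, the semialgebraic set $\{\max_ia_i^TP(x)<b\|x\|^\nu\}$ accumulates at $0$. It therefore meets every sphere of small radius $r$.

In orthonormal coordinates, these intersections belong to finitely many semialgebraic families, parametrized by $r$, $b$ and the coefficients. Semialgebraic choice [8, Chap. 6] selects a point $x(r)$ semialgebraically in all the parameters. Each coordinate of $x(r)$ therefore satisfies a nonzero polynomial relation with $r$, of degree at most some $d=d(p)$.

By the Newton–Puiseux theorem, $x(t^{d!})$ is a convergent power series for small $t>0$, with norm $t^{d!}$. Truncating it after degree $\nu\,d!\le5\,d!$ changes the quotient by $o(1)$. The resulting curve has limit at most $b$. □

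**Corollary 2** *Let $f$ and $g:\mathbb R^n\to\mathbb R^k$ have expansions of the form (12). Suppose that $g(0)=0$ and $g'(0)e<0$ for some $e$, and put $S=\{g\le0\}$. If $\nu\le2$ or $m+k+\nu\le6$, then $\gamma_\nu(f;S)=\inf_{\dim E\le6}\gamma_\nu(f;S\cap E)$.*

*Proof* Take a feasible $\beta$-sequence, and replace each point $x$ by $x+\varepsilon\|x\|^\nu e$, with $\varepsilon>0$ small. This gives a $(\beta,0)$-sequence for $(f,g)$ and the cone $Q\times\mathbb R^k_+$. Every such sequence is eventually feasible, and Theorem 1 applies. □

The curves in Corollary 1 must be allowed to be singular.

**Example 1** Let $A$ be the identity matrix and $f(x)=(x_2^2-2x_1^3,\ x_1^3-x_2^2)$. Consider a regular $C^2$ curve $M$ through $0$. If $M$ is not tangent to the first axis, then $f_1$ grows quadratically on it. If it is tangent, then $x_2=O(x_1^2)$. In both cases $\gamma_3(f;M)\ge1$. However, both objectives equal $-t^6/2$ on the cusp $(t^2,\sqrt{3/2}\,t^3)$.

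## 7 Failure of all tests of bounded dimension

**Theorem 2** *Let $\nu\ge3$ and $m+\nu\ge7$, let $Q$ be any cone as in Sect. 5, and let $N\ge1$. There are $\delta>0$ and a polynomial map $f$ of degree at most $\nu$, in at most $N+m+4$ variables, with $f(0)=0$, such that:*

(i) *$\gamma_\nu(f;M)\ge\delta$ for every $C^2$ submanifold $M\ni0$ of dimension at most $N$;*

(ii) *$\gamma_\nu(f)<0$, so the origin is not a weakly local Pareto minimizer.*

We confine all descending sequences to a thin neighborhood of the cone over the moment curve. Chains of polynomial relations are a familiar way to produce large Łojasiewicz exponents [18]. In those examples the order grows with the dimension, whereas here it must stay fixed.

*Proof* Put $n=N+1$. For $u=(u_0,\dots,u_n)$, define
$$S_0=\sum_{i=0}^{n-1}u_i^2,\qquad S_1=\sum_{i=0}^{n-1}u_iu_{i+1},\qquad S_2=\sum_{i=1}^{n}u_i^2,$$
$$D=\sum_{i=1}^{n-1}(u_0u_{i+1}-u_1u_i)^2=u_0^2S_2-2u_0u_1S_1+u_1^2S_0,$$
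$$\Delta=\sum_{0\le i<j<n}(u_iu_{j+1}-u_{i+1}u_j)^2=S_0S_2-S_1^2 .$$
Then $0\le D\le\Delta$, and both vanish at
$$u=t(1,s,\dots,s^n).\tag{15}$$
If $\Delta(u)=0$ and $u_n=0$, the terms with $i=j-1$ give successively $u_{n-1}=\dots=u_1=0$. So $u$ is then a multiple of the first basis vector $e_0$.

*Step 1: sequences which avoid submanifolds.* Let $x\to0$ be a sequence whose coordinates include $u$. Suppose that $u_0\ne0$ and that, with $y=u/u_0$,
$$\|x\|=O(|u_0|),\qquad y_n\to0,\qquad u_0=O(|y_n|),\qquad D(y)\le\tfrac14y_n^2.\tag{16}$$
We show that this sequence lies on no $C^2$ submanifold $M\ni0$ of dimension at most $N$.

The sequence $y$ is bounded, and its limit points satisfy $D=0$ and $y_n=0$. Hence $s:=y_1\to0$. From $|y_{i+1}-sy_i|\le|y_n|/2$ we eventually get $|y_i-s^i|\le\frac23|y_n|$ for all $i$. Thus $0<|y_n|\le3|s|^n$, and
$$s\ne0,\qquad y_i=s^i+O(|s|^n),\qquad u_0=O(|s|^n).$$
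Since $\dim M<n$, some nonzero form $\sum_{i<n}\xi_iu_i$ vanishes on $T_0M$. It is $O(\|x\|^2)$ on $M$. If the sequence lay on $M$, division by $u_0$ would give $\sum_{i<n}\xi_is^i=O(|s|^n)$, which is impossible.

*Step 2: four basic maps.* For each pair $(m_0,\nu_0)=(1,6),(2,5),(3,4),(4,3)$, we construct a polynomial map $h$ with $m_0$ components, of degree $\nu_0$, with $h(0)=0$ and $h'(0)=0$. It will have two properties:

- (A) every sequence $0\ne x\to0$ with $\max_jh_j(x)\le\frac1{20}\|x\|^{\nu_0}$ eventually satisfies (16);
- (B) $\limsup h(x)/\|x\|^{\nu_0}<0$ along some sequence $0\ne x\to0$.

In the last three constructions we shall obtain
$$u_0>0,\qquad8D(y)\le\tfrac75u_0,\qquad y_n^2\ge\tfrac45u_0,\tag{17}$$
which implies the last two conditions in (16).

*One objective, order six.* Let $x=u$ and
$$h=8D+(u_n-u_0^2)^2+\|u\|^6-2u_0^6 .$$
The inequality in (A) gives $\|u\|=O(|u_0|)$ and $8D+(u_n-u_0^2)^2\le\frac{21}{20}u_0^6$. Thus $y_n=u_0+O(u_0^2)$ and $8D(y)\le\frac{21}{20}u_0^2$, which yields (16). For (B), take $t=s^n$ in (15). Then $h/t^6\to-1$.

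*Two objectives, order five.* Let $x=u$ and
$$h_1=8\Delta+u_n^2\|u\|^2-2u_0^5,\qquad h_2=u_0^5-u_n^2\|u\|^2 .$$
In (A), the bound on $h_1$ shows that the only limit directions of $u$ are $\pm e_0$. So $y\to e_0$. The bound on $h_1+h_2=8\Delta-u_0^5$ gives the first two inequalities in (17), and the bound on $h_2$ gives the third. For (B), take $t=\frac23s^{2n}$ in (15). Then $h_j/t^5\to-\frac12$.

*Three objectives, order four.* Let $x=(u,a)$ with $a\in\mathbb R$, and put
$$g=(a+u_0)u_0-S_0,\qquad C=u_0S_2-2u_1S_1+(a+u_0)u_1^2 .$$
Then $u_0C=D+u_1^2g$. Define
$$h_{1,2}=8C\pm8g+u_0u_n^2-2u_0^4,\qquad h_3=\|x\|^4-u_0u_n^2 .$$
In (A), the bound on $h_3$ gives $u_0u_n^2\ge\frac{19}{20}\|x\|^4$. Hence $u_0>0$. Also $u_1^2\le u_0$, because $4u_1^2u_n^2\le\|x\|^4$. Therefore $C+|g|\ge D/u_0$, and the bounds on $h_1,h_2$ give
$$8D/u_0+u_0u_n^2\le2u_0^4+\tfrac1{20}\|x\|^4 .$$
It follows that $8D/u_0+\frac9{10}\|x\|^4\le2u_0^4$. These inequalities yield $\|x\|=O(u_0)$, $y_n^2=O(u_0)$ and (17). For (B), take $t=\frac23s^{2n}$ in (15) and determine $a$ from $g=0$. Then $a=o(t)$, $C=0$ and $h_j/t^4\to-\frac12$.

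*Four objectives, order three.* Let $x=(u,w)$ with $w\in\mathbb C=\mathbb R^2$, and let $\omega=e^{2\pi\mathrm i/3}$. Put
$$\zeta=S_0-S_2+2\mathrm iS_1,\qquad g=w^2-\zeta,\qquad C=S_0+S_2-|w|^2,$$
$$h_j=4C+12\operatorname{Re}(\omega^jg)+u_n^2-2u_0^3\quad(j=1,2,3),\qquad h_4=u_0^3-u_n^2 .$$
Since $(S_0+S_2)^2-|\zeta|^2=4\Delta$, we have
$$C+|g|\ge S_0+S_2-|\zeta|\ge\frac{2\Delta}{S_0+S_2},$$
where the quotient is read as zero at $u=0$. Also $\max_j\operatorname{Re}(\omega^jg)\ge|g|/2$. Hence
$$\max_{j\le3}h_j\ge\frac{8\Delta}{S_0+S_2}+2|g|+u_n^2-2u_0^3.\tag{18}$$
In (A), this first gives $g=O(\|x\|^3)$, so $\|x\|=O(\|u\|)$. It then gives $y\to e_0$ and $\|x\|/|u_0|\to\sqrt2$. Adding $h_4$ to (18), we eventually have
$$\frac{8\Delta}{S_0+S_2}\le u_0^3+\tfrac3{10}|u_0|^3 .$$
Together with the bound on $h_4$, this proves (17). For (B), take $t=\frac23s^{2n}$ in (15) and $w^2=\zeta$. Then $g=C=0$ and $h_j/t^3\to-\frac12$.

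*Step 3: arbitrary $m$, $\nu$ and $Q$.* One of the four pairs satisfies $m_0\le m$ and $\nu_0\le\nu$. Repeat a component of the corresponding $h$ until it has $m$ components. Let $B$ consist of $m$ independent rows of $A$, and define
$$f(x,\sigma)=B^{-1}\bigl(h(x)+(\sigma_1^2,\dots,\sigma_m^2)^T\bigr).$$
This map has at most $N+m+4$ variables, and $\max_ia_i^Tf\ge\max_j(h_j+\sigma_j^2)$.

Suppose that $\max_ia_i^Tf\le\delta\|(x,\sigma)\|^{\nu_0}$ along a sequence of nonzero points tending to $0$. Since $h(x)=O(\|x\|^2)$ and $\nu_0\ge3$, we eventually have $\|(x,\sigma)\|\le C_0\|x\|$, where $C_0$ depends only on $h$. Choose $\delta=C_0^{-\nu_0}/20$. By (A), the sequence satisfies (16). By Step 1, $\gamma_{\nu_0}(f;M)\ge\delta$ for every $M$ in (i).

Finally, fix $e\in\operatorname{int}Q$ and take the sequence in (B). For small $\varepsilon>0$ we can choose $\sigma=O(\|x\|)$ with
$$\sigma_j^2=-h_j(x)-\varepsilon\|x\|^{\nu_0}(Be)_j .$$
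Then $f(x,\sigma)=-\varepsilon\|x\|^{\nu_0}e$, so $\gamma_{\nu_0}(f)<0$. Both conclusions persist when $\nu_0$ is replaced by $\nu\ge\nu_0$. □

A polynomial curve of degree $N$ starting at $0$ lies in a subspace of dimension at most $N$. Theorems 1 and 2 and Corollary 1 therefore give the announced classification.

**Corollary 3** *Fix $m$, $\nu$ and a matrix $A$ as in Sect. 5. The following are equivalent, where (b)–(d) refer to all $n$ and all $f$ satisfying (12):*

(a) *$\nu\le2$ or $m+\nu\le6$;*

(b) *$\gamma_\nu(f)$ is the infimum of the moduli on subspaces of dimension at most six;*

(c) *for some fixed $N$, it is the infimum of the moduli along polynomial curves of degree at most $N$;*

(d) *for some fixed $N$, it is the infimum of the moduli on $C^2$ submanifolds through $0$ of dimension at most $N$.*

## References

1. Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. Adv. Math. **397**, 108119 (2022)
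2. Ben-Tal, A., Zowe, J.: A unified theory of first and second order conditions for extremum problems in topological vector spaces. Math. Program. Study **19**, 39–76 (1982)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization. arXiv:1705.07285 (2017)
5. Connelly, R., Servatius, H.: Higher-order rigidity—what is the proper definition? Discrete Comput. Geom. **11**, 193–200 (1994)
6. Cushing, J.M.: Extremal tests for scalar functions of several real variables at degenerate critical points. Aequationes Math. **13**, 89–96 (1975)
7. Dines, L.L.: On the mapping of quadratic forms. Bull. Am. Math. Soc. **47**, 494–498 (1941)
8. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
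9. Ginchev, I.: Higher order optimality conditions in nonsmooth optimization. Optimization **51**, 47–72 (2002)
10. Ginchev, I.: Higher-order conditions for strict efficiency. Optimization **60**, 311–328 (2011)
11. Gortler, S.J., Holmes-Cerfon, M., Theran, L.: Higher order rigidity and energy. arXiv:2506.03108 (2025)
12. Hancock, H.: Theory of Maxima and Minima. Ginn, Boston (1917)
13. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
14. Hoffmann, K.-H., Kornstaedt, H.J.: Higher-order necessary conditions in abstract mathematical programming. J. Optim. Theory Appl. **26**, 533–568 (1978)
15. Ivanov, V.I.: Higher-order optimality conditions with an arbitrary non-differentiable function. arXiv:1511.09438 (2015)
16. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
17. Jiménez, B., Novo, V.: First and second order sufficient conditions for strict minimality in nonsmooth vector optimization. J. Math. Anal. Appl. **284**, 496–510 (2003)
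18. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar. **38**, 213–221 (1999)
19. Rahmo, E.-D., Stasiak, A., Studniarski, M.: Lower and upper Ginchev derivatives of vector functions and their applications to multiobjective optimization. Optim. Lett. **8**, 653–667 (2014)
20. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
21. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
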